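\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf A short analysis of the Rothe method for a dynamic viscoelastic contact problem with friction and wear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We give a short proof of the theorem of Chen, Huang and Xiao on the unique solvability of a hyperbolic quasi-variational inequality and the convergence of its Rothe approximations. Viscosity and friction are treated as one strongly monotone operator, and the proof rests on one time-weighted estimate. It needs no compact embedding, no Gronwall lemma and no upper bound on the viscosity. The printed statement requires two corrections. Its assertions about the velocity in $C([0,T];V)$ need the initial velocity to lie in $V$. Its assertion that the acceleration is continuous and bounded in $V$ is false, as two examples show. We prove all the remaining assertions under weaker hypotheses.
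\end{minipage}
\end{center}

\section{Introduction}

Sliding contact with wear between a viscoelastic body and a moving foundation leads to inequalities whose friction functional depends on the unknown velocity. For the quasistatic theory, see \cite{CHS,HS}. Chen, Huang and Xiao \cite{CHX} formulated the dynamic problem as a hyperbolic quasi-variational inequality in a Gelfand triple $V\subset H\subset V^*$, on a time interval $I=[0,T]$. Their main result, \cite[Theorem 3.1]{CHX}, states that this inequality has a unique solution $u$ and that the Rothe approximations of $u$, $\dot u$ and $\ddot u$ converge strongly.

Their argument belongs to the line of work of Ka\v{c}ur \cite{Kacur} and of Zeng and Mig\'orski \cite{ZM}. It uses two nested contractions at each time step, a separate estimate for the first step under an upper bound on the viscosity, a summation by parts involving the second derivative of the load, a discrete Gronwall lemma, and a compact embedding. Later, Taki and Kumar \cite{TK} and Mig\'orski \cite{Mig} studied related coupled systems. They freeze some of the unknowns, invoke an existence theorem for the resulting evolution problem, and iterate. Their theorems give solutions in the energy space and do not concern the Rothe scheme.

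In this paper, we combine viscosity and friction into a single operator and apply its strong monotonicity to three comparisons: a discrete velocity with a fixed vector, two consecutive time steps, and two step sizes. The second comparison is multiplied by $t^2$. This weight removes the need to bound the initial acceleration, and none of the devices listed above remains except one contraction. Two short additional steps give convergence of the velocities in $V$ up to $t=0$ and strong convergence of the accelerations.

The theorem of \cite{CHX} cannot be proved exactly as printed. First, it allows an initial velocity $v_0\in H$, whereas its conclusion $\dot u\in C(I;V)$ forces $v_0\in V$. We assume $v_0\in V$ for this conclusion and the corresponding convergence, and nowhere else. Second, it claims that $\ddot u\in C(I;V)\cap L^\infty(I;V)$. Both inclusions can fail (Remark \ref{rem:false}), and we prove instead that $t\ddot u\in L^\infty(I;H)\cap L^2(I;V)$.

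The underlying ideas are classical. Second order equations with monotone damping go back to Lions and Strauss \cite{LS}; see \cite{Barbu} for multivalued damping. The contraction at each time step is the usual one for elliptic quasi-variational inequalities \cite{HS}. The comparison of two step sizes is standard in the Rothe method and is also used in \cite{CHX}. Time weights are a familiar tool for parabolic smoothing \cite{Brezis,Emmrich}. Our last step is in the spirit of the work of Rulla \cite{Rulla} and Savar\'e \cite{Savare} on the backward Euler method. We do not, however, invoke any existence or convergence theorem for evolution problems.

Section 2 recalls two textbook facts and the contact problem. Section 3 contains the proof and the counterexamples. Section 4 applies the result to the contact problem.

\section{Preliminaries}

Let $V$ be a real separable reflexive Banach space, continuously and densely embedded in a Hilbert space $H$. Then $H$ is dense in $V^*$. The norms of $V$, $H$ and $V^*$ are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$, and the duality pairing $\langle\cdot,\cdot\rangle$ extends the inner product $(\cdot,\cdot)$ of $H$. We put
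$$\mathbb W=\{v\in L^2(I;V):\dot v\in L^2(I;V^*)\}.$$

\begin{lemma}[{\cite[Chapter 11]{AH}}]\label{lem:ell}
Suppose that $V$ has an equivalent Hilbert norm. Let $S:V\to V^*$ be strongly monotone and Lipschitz, and let $\varphi:V\to\mathbb R$ be convex and continuous. For each $F\in V^*$ there is exactly one $v\in V$ with $F-Sv\in\partial\varphi(v)$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 7.3]{Roubicek}}]\label{lem:parts}
If $v\in\mathbb W$, then $v\in C(I;H)$ and $|v(t)|^2=|v(0)|^2+2\int_0^t\langle\dot v,v\rangle\,ds$ for $t\in I$.
\end{lemma}

In the model of \cite{CHX}, the body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$. It is clamped on a part $\Gamma_1$ of the boundary with positive measure, loaded on $\Gamma_2$, and in contact along $\Gamma_3$ with a foundation moving at constant velocity $v^*$. Let $\varepsilon(v)$ be the linearized strain, $\mathbb S^d$ the space of symmetric matrices, and $Q=L^2(\Omega;\mathbb S^d)$. The spaces are
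\begin{equation}\label{spaces}
V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_1\},\qquad H=L^2(\Omega;\mathbb R^d),
\end{equation}
with $\|v\|=\|\varepsilon(v)\|_Q$ and $(v,w)=\int_\Omega\rho\,v\cdot w\,dx$, where $\rho$ is the density. With the subscripts $\nu$ and $\mathrm{tan}$ denoting normal and tangential components, set
\begin{equation}\label{contactdata}
j(v,w)=\int_{\Gamma_3}\beta|v_\nu|\big(\mu|w_{\rm tan}-v^*|+w_\nu\big)\,d\Gamma,\qquad
\langle f,w\rangle=\int_\Omega f_0\cdot w\,dx+\int_{\Gamma_2}g\cdot w\,d\Gamma.
\end{equation}
For a viscosity operator $\mathbb A$ and an elasticity operator $\mathbb G$, the weak formulation is the following.

\begin{problem}\label{pb:contact}
Find $u\in L^2(I;V)$ with $\dot u\in\mathbb W$, $u(0)=u_0$ and $\dot u(0)=v_0$ such that, a.e.\ in $I$,
$$\langle\ddot u-f,w-\dot u\rangle+\big(\mathbb A\varepsilon(\dot u)+\mathbb G\varepsilon(u),\varepsilon(w-\dot u)\big)_Q+j(\dot u,w)-j(\dot u,\dot u)\ge0,\quad\forall w\in V.$$
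\end{problem}

\section{Existence, uniqueness and convergence}

We return to a general triple. Let $A,B:V\to V^*$, $j:V\times V\to\mathbb R$, $u_0\in V$ and $v_0\in H$.

\begin{problem}\label{pb:VI}
Find $u\in L^2(I;V)$ with $\dot u\in\mathbb W$, $u(0)=u_0$ and $\dot u(0)=v_0$ such that, a.e.\ in $I$,
\begin{equation}\label{VI}
\langle\ddot u+Au+B\dot u-f,w-\dot u\rangle+j(\dot u,w)-j(\dot u,\dot u)\ge0,\quad\forall w\in V.
\end{equation}
\end{problem}

The hypotheses are numbered as in \cite{CHX}. All constants are positive and all variables range over $V$.
\begin{itemize}\setlength{\itemsep}{0pt}\setlength{\itemindent}{2.2em}
\item[\textbf H(1)--(2)] $\langle Bv_1-Bv_2,v_1-v_2\rangle\ge M_B\|v_1-v_2\|^2$ and $\|Bv_1-Bv_2\|_*\le L_B\|v_1-v_2\|$.
\item[\textbf H(3)--(5)] $A$ is linear, bounded and symmetric, and $\|v\|_A^2:=\langle Av,v\rangle\ge M_A\|v\|^2$.
\item[\textbf H(6)] $j(g_1,v_2)+j(g_2,v_1)-j(g_1,v_1)-j(g_2,v_2)\le L_j\|g_1-g_2\|\,\|v_1-v_2\|$.
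\item[\textbf H(7)] $j(g,v_1)-j(g,v_2)\le C_j\|g\|\,\|v_1-v_2\|$.
\item[\textbf H(8)] $f\in H^1(I;V^*)$.
\item[\textbf H(9)] $j(g,\cdot)$ is convex.
\end{itemize}
Thus $\|\cdot\|_A$ is an equivalent Hilbert norm on $V$, and $f$ is $\frac12$-H\"older continuous. Condition \textbf H(6) says that $j(g_1,\cdot)-j(g_2,\cdot)$ is Lipschitz with constant $L_j\|g_1-g_2\|$. Throughout this section we assume \textbf H(1)--\textbf H(9) and
$$m:=M_B-L_j>0.$$

\begin{remark}
In \cite{CHX} it is also assumed that $M_B<2C_j$, that $f\in H^2(I;V^*)$, that $V\subset H$ is compact, and that \textbf H(7) holds with the arguments of $j$ exchanged. We use none of these conditions, nor any symmetry of $B$.
\end{remark}

For $N\in\mathbb N$, let $\tau=T/N$, $t_k=k\tau$ and $f^k=\frac1\tau\int_{t_{k-1}}^{t_k}f\,dt$. The Rothe scheme of \cite{CHX}, where the velocities are denoted by $\nu_\tau^k$, is as follows.

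\begin{problem}\label{pb:Rothe}
Starting from $u^0=u_0$ and $v^0=v_0$, find $v^1,\dots,v^N\in V$ such that, with $u^k=u^{k-1}+\tau v^k$ and $z^k=(v^k-v^{k-1})/\tau$,
\begin{equation}\label{scheme}
\langle z^k+Au^k+Bv^k-f^k,w-v^k\rangle+j(v^k,w)-j(v^k,v^k)\ge0,\quad\forall w\in V.
\end{equation}
\end{problem}

Let $\partial j$ be the subdifferential in the second variable, and define
$$M(v)=Bv+\partial j(v,v).$$
Then \eqref{VI} and \eqref{scheme} read
\begin{equation}\label{incl}
f-\ddot u-Au\in M(\dot u),\qquad f^k-z^k-Au^k\in M(v^k).
\end{equation}
Below, $C$ denotes constants that depend only on the data. Any further dependence is shown by a subscript.

\begin{lemma}\label{lem:M}
The sets $M(v)$ are nonempty, and for $\xi_i\in M(v_i)$,
\begin{equation}\label{mono}
\langle\xi_1-\xi_2,v_1-v_2\rangle\ge m\|v_1-v_2\|^2,\qquad\|\xi_1\|_*\le C(1+\|v_1\|).
\end{equation}
Problem \ref{pb:Rothe} has a unique solution for every $N$.
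\end{lemma}

\begin{proof}
By \textbf H(7) and \textbf H(9), $\partial j(g,v)$ is nonempty and its elements have norm at most $C_j\|g\|$. If $\eta_i\in\partial j(g_i,v_i)$, the two subgradient inequalities and \textbf H(6) give
\begin{equation}\label{sub}
\langle\eta_1-\eta_2,v_1-v_2\rangle\ge-L_j\|g_1-g_2\|\,\|v_1-v_2\|.
\end{equation}
Taking $g_i=v_i$ and using \textbf H(1)--(2), we obtain \eqref{mono}.

The $k$th step of the scheme is $F-Sv^k\in\partial j(v^k,v^k)$, where $Sv=v/\tau+\tau Av+Bv$ and $F=f^k+v^{k-1}/\tau-Au^{k-1}$. By Lemma \ref{lem:ell}, each $g\in V$ determines a unique $v$ with $F-Sv\in\partial j(g,v)$. By \eqref{sub}, the map $g\mapsto v$ is a contraction with constant $L_j/M_B$. Its fixed point is $v^k$.
\end{proof}

\begin{lemma}\label{lem:est}
There is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$, independent of $\tau$, with $\omega(0+)=0$ and
\begin{equation}\label{est}
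|v^n-v_0|^2+\tau\sum_{k=1}^n\big(\|v^k\|^2+\|z^k\|_*^2\big)+t_n^2|z^n|^2+\tau\sum_{k=2}^nt_k^2\|z^k\|^2\le\omega(t_n),\quad1\le n\le N.
\end{equation}
If $v_0\in V$, then $\omega(t)\le Ct$.
\end{lemma}

\begin{proof}
We show that, for each $w\in V$, the left side is at most $C|v_0-w|^2+C_wt_n$. Since $V$ is dense in $H$, we can then take $\omega(t)=\inf_{w\in V}(C|v_0-w|^2+C_wt)$. We use the inequality $2(a-b,a)\ge|a|^2-|b|^2$ and its analogue for $\|\cdot\|_A$.

Fix $\xi\in M(w)$ and put $q^k=v^k-w$. By \eqref{incl} and \eqref{mono},
\begin{equation}\label{fixed}
(z^k,q^k)+m\|q^k\|^2\le\langle f^k-Au^k-\xi,q^k\rangle.
\end{equation}
Put $p^k=u^k-u_0-t_kw$. Since $\|f^k-A(u_0+t_kw)-\xi\|_*\le C_w$, Young's inequality gives
$$(z^k,q^k)+\langle Ap^k,q^k\rangle+\tfrac m2\|q^k\|^2\le C_w.$$
Here $\tau z^k=q^k-q^{k-1}$, $\tau q^k=p^k-p^{k-1}$ and $p^0=0$. Multiplying by $2\tau$ and summing, we get
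$$|q^n|^2+\|p^n\|_A^2+m\tau\sum_{k=1}^n\|q^k\|^2\le|v_0-w|^2+C_wt_n.$$
The choice $w=0$ shows that $\|u^k\|\le C$, so $\|z^k\|_*\le C(1+\|v^k\|)$ by \eqref{incl} and \eqref{mono}. Hence the first two terms of \eqref{est} satisfy the required bound.

For $k\ge2$, put $g^k=(f^k-f^{k-1})/\tau-Av^k$. By \textbf H(8) and the bound just proved, $\tau\sum_{k=2}^N\|g^k\|_*^2\le C$. Applying \eqref{mono} to $v^k$ and $v^{k-1}$ gives
\begin{equation}\label{consec}
|z^k|^2-|z^{k-1}|^2+2m\tau\|z^k\|^2\le2\tau\langle g^k,z^k\rangle.
\end{equation}
Multiply by $t_{k-1}^2$ and add the inequality $(t_k^2-t_{k-1}^2)|z^k|^2\le3\tau t_{k-1}\langle z^k,z^k\rangle$. This yields
\begin{align*}
t_k^2|z^k|^2-t_{k-1}^2|z^{k-1}|^2+2m\tau t_{k-1}^2\|z^k\|^2
&\le\tau\langle2t_{k-1}g^k+3z^k,\,t_{k-1}z^k\rangle\\
&\le m\tau t_{k-1}^2\|z^k\|^2+C\tau\big(t_k^2\|g^k\|_*^2+\|z^k\|_*^2\big).
\end{align*}
Since $t_1z^1=v^1-v_0$, summation gives
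$$t_n^2|z^n|^2+m\tau\sum_{k=2}^nt_{k-1}^2\|z^k\|^2\le|v^1-v_0|^2+Ct_n^2+C\tau\sum_{k=2}^n\|z^k\|_*^2.$$
The right side is at most $C|v_0-w|^2+C_wt_n$ by the first part, and $t_k\le2t_{k-1}$ for $k\ge2$.
\end{proof}

Let $u_\tau$ and $v_\tau$ be the piecewise affine interpolants of $u^k$ and $v^k$. Let $\tilde u_\tau,\tilde v_\tau,\tilde f_\tau,z_\tau$ equal $u^k,v^k,f^k,z^k$ on $(t_{k-1},t_k]$, the first three taking the values $u_0,v_0,f(0)$ at $t=0$. Then $\dot u_\tau=\tilde v_\tau$ and $\dot v_\tau=z_\tau$ a.e. For $\tau<\delta<T$, \eqref{est} and \textbf H(8) give
\begin{gather}
\|\tilde u_\tau-u_\tau\|+\|\tilde f_\tau-f\|_*\le C\sqrt\tau\ \text{ on }I,\qquad
\|\tilde v_\tau-v_\tau\|\le C_\delta\sqrt\tau\ \text{ on }[\delta,T],\label{interp}\\
\sup_{[\delta,T]}|z_\tau|+\|z_\tau\|_{L^2(\delta,T;V)}\le C_\delta.\label{zbound}
\end{gather}

\begin{theorem}\label{thm:main}
Assume \textbf H(1)--\textbf H(9) and $L_j<M_B$, and let $u_0\in V$, $v_0\in H$. Then Problem \ref{pb:VI} has a unique solution $u$, and
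$$u\in C(I;V),\qquad\dot u\in C(I;H)\cap C((0,T];V),\qquad t\ddot u\in L^\infty(I;H)\cap L^2(I;V).$$
As $\tau\to0$, the following hold for every $\delta\in(0,T)$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Uniformly on $I$, we have $u_\tau,\tilde u_\tau\to u$ in $V$, $v_\tau\to\dot u$ in $H$, and $\tilde f_\tau\to f$ in $V^*$. Uniformly on $[\delta,T]$, we have $v_\tau,\tilde v_\tau\to\dot u$ in $V$.
\item[(b)] If $v_0\in V$, then $\dot u\in C(I;V)$ and $v_\tau\to\dot u$ in $C(I;V)$.
\item[(c)] $\dot v_\tau\to\ddot u$ in $L^2(\delta,T;H)$. Along a subsequence, $\dot v_\tau(t)\to\ddot u(t)$ in $H$, and hence in $V^*$, for a.e.\ $t\in I$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the approximations converge.} For two step sizes $\sigma\le\tau<\delta$, put
$$e=\tilde v_\tau-\tilde v_\sigma,\qquad E=|v_\tau-v_\sigma|^2+\|u_\tau-u_\sigma\|_A^2.$$
By \eqref{incl} and \eqref{mono},
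$$(z_\tau-z_\sigma,e)+\langle A(\tilde u_\tau-\tilde u_\sigma),e\rangle+m\|e\|^2\le\langle\tilde f_\tau-\tilde f_\sigma,e\rangle\quad\text{on }(0,T].$$
Using \eqref{interp}, \eqref{zbound} and Young's inequality, we deduce
\begin{equation}\label{cauchy}
\big[(z_\tau-z_\sigma,v_\tau-v_\sigma)+\langle A(u_\tau-u_\sigma),e\rangle\big]+\tfrac m2\|e\|^2\le C_\delta\sqrt\tau\quad\text{on }[\delta,T].
\end{equation}
The bracket equals $\frac12\dot E$ a.e., and $E\le C\omega(2\delta)$ on $[0,\delta]$ by \eqref{est}. Hence $\max_IE\le C\omega(2\delta)+C_\delta\sqrt\tau$. Since $\delta$ is arbitrary, $\max_IE\to0$ as $\tau\to0$. The bracket is also bounded in modulus by $C_\delta\sqrt E\,(1+\|e\|)$, so \eqref{cauchy} shows that $\|e\|\to0$ uniformly on $[\delta,T]$.

Thus $u_\tau\to u$ in $C(I;V)$, and $v_\tau\to v$ in $C(I;H)$ and in each $C([\delta,T];V)$, with $u(0)=u_0$ and $v(0)=v_0$. By \eqref{interp}, the piecewise constant interpolants have the same limits. By \eqref{est}, $\dot u_\tau=\tilde v_\tau$ is bounded in $L^2(I;V)$ and $\dot v_\tau=z_\tau$ is bounded in $L^2(I;V^*)$. Therefore $\dot u=v\in\mathbb W$, and $z_\tau\rightharpoonup\ddot u$ in $L^2(\delta,T;V)$ by \eqref{zbound}. This gives (a). The bounds on $t\ddot u$ follow from \eqref{est} by weak lower semicontinuity.

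\medskip
\emph{Step 2: the limit is the unique solution.} Fix $w\in V$. The function $J(x)=j(x,w)-j(x,x)$ is Lipschitz on bounded sets, because \textbf H(6) and \textbf H(7) give
$$|J(x)-J(y)|\le\big(L_j\|w-x\|+C_j\|y\|\big)\|x-y\|.$$
Write \eqref{scheme} in terms of the piecewise constant interpolants and integrate over an arbitrary interval $[a,b]\subset(0,T]$. We may let $\tau\to0$, since $z_\tau$ converges weakly there and all other terms converge uniformly. So the inequality in \eqref{VI} holds a.e.\ for this $w$. Outside one null set it holds for all $w$ in a countable dense subset of $V$, and then for all $w$ by continuity.

If $y$ is the difference of two solutions, \eqref{mono} gives $\langle\ddot y+Ay,\dot y\rangle\le0$ a.e. By Lemma \ref{lem:parts}, $|\dot y(t)|^2+\|y(t)\|_A^2\le0$, so $y=0$.

\medskip
\emph{Step 3: proof of (b).} Let $v_0\in V$ and take $w=v_0$ in \eqref{fixed}, so that $q^k=v^k-v_0$. In this step, limits are taken as $t_k\to0$, uniformly in $\tau$ and $k\ge1$. Lemma \ref{lem:est} gives
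$$|q^k|\le Ct_k^{1/2},\qquad|z^k|\le Ct_k^{-1/2}.$$
Hence $(z^k,q^k)$ is bounded, and \eqref{fixed} shows that $q^k$ is bounded in $V$. Since $q^k\to0$ in $H$, it follows that $q^k\rightharpoonup0$ in $V$. Also $f^k-Au^k-\xi\to f(0)-Au_0-\xi$ in $V^*$. So the right side of \eqref{fixed} tends to zero. As $q^0=0$, summing \eqref{fixed} gives
$$|q^n|^2\le2\tau\sum_{k=1}^n(z^k,q^k)\le o(t_n).$$
Consequently $(z^k,q^k)\to0$, and \eqref{fixed} now gives $\|q^k\|\to0$. In other words, $\sup_{\tau<\delta}\max_{[0,\delta]}\|v_\tau-v_0\|\to0$ as $\delta\to0$. Together with (a), this shows that $v_\tau$ is Cauchy in $C(I;V)$.

\medskip
\emph{Step 4: proof of (c).} Since $z_\tau\rightharpoonup\ddot u$ in $L^2(\delta,T;H)$, strong convergence will follow from
\begin{equation}\label{limsup}
\limsup_{\tau\to0}\int_\delta^T|z_\tau|^2\,dt\le\int_\delta^T|\ddot u|^2\,dt.
\end{equation}
With $\Phi_k(w)=j(v^k,w)+\langle Au^k+Bv^k-f^k,w\rangle$, the scheme reads
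\begin{equation}\label{Phi}
\Phi_k(v^k)-\Phi_k(w)\le(z^k,w-v^k),\quad\forall w\in V.
\end{equation}
Let $0<h<(T-\delta)/2$, $\tau<\min\{h,\delta\}$ and $t\in(\delta,T-h)$. Define $k<n$ by $t\in(t_{k-1},t_k]$ and $t+h\in(t_{n-1},t_n]$. For $k<i\le n$, \textbf H(6) shows that $\Phi_i-\Phi_k$ is Lipschitz with constant at most
$$C\big(\|v^i-v^k\|+\|u^i-u^k\|+\|f^i-f^k\|_*\big)\le C_\delta\sqrt h,$$
where we used $t_i-t_k\le2h$, \eqref{zbound}, \eqref{est} and \textbf H(8). Thus \eqref{Phi} at step $i$, with $w=v^{i-1}$, gives
$$\tau|z^i|^2\le\Phi_i(v^{i-1})-\Phi_i(v^i)\le\Phi_k(v^{i-1})-\Phi_k(v^i)+C_\delta\sqrt h\,\tau\|z^i\|.$$
Put $G=|z_\tau|^2-C_\delta\sqrt h\,\|z_\tau\|$, with this constant. Summing over $i$ and using \eqref{Phi} with $w=v^n$, we obtain
$$\int_{t_k}^{t_n}G\,ds\le\Phi_k(v^k)-\Phi_k(v^n)\le\big(z_\tau(t),\tilde v_\tau(t+h)-\tilde v_\tau(t)\big).$$
By \eqref{zbound}, $\|G\|_{L^2(\delta,T)}\le C_\delta$. So the left side differs from $\int_t^{t+h}G\,ds$ by at most $C_\delta\sqrt\tau$. Moreover, $\frac1h\int_\delta^{T-h}\!\int_t^{t+h}G\,ds\,dt$ is the integral of $G$ against a weight with values in $[0,1]$ that equals $1$ on $[\delta+h,T-h]$. It therefore differs from $\int_\delta^T|z_\tau|^2\,dt$ by at most $C_\delta\sqrt h$. Hence
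$$\int_\delta^T|z_\tau|^2\,dt\le\int_\delta^{T-h}\Big(z_\tau(t),\frac{\tilde v_\tau(t+h)-\tilde v_\tau(t)}h\Big)\,dt+C_\delta\Big(\sqrt h+\frac{\sqrt\tau}h\Big).$$
As $\tau\to0$, the difference quotient converges uniformly to $\frac1h\int_t^{t+h}\ddot u\,ds$, whose norm in $L^2(\delta,T-h;H)$ is at most $\|\ddot u\|_{L^2(\delta,T;H)}$. Letting $\tau\to0$ and then $h\to0$ proves \eqref{limsup}. Since $\delta$ is arbitrary, $|z_\tau-\ddot u|\to0$ in measure on $I$, and so a.e.\ along a subsequence.
\end{proof}

\begin{remark}\label{rem:false}
For $v_0\in V$, Theorem \ref{thm:main} contains every assertion of \cite[Theorem 3.1]{CHX} except $\ddot u\in C(I;V)\cap L^\infty(I;V)$. The following examples satisfy all the hypotheses of \cite{CHX}, including $L_j<M_B<2C_j$, and have $v_0\in V$.

(a) \emph{The acceleration can jump.} Let $V=H=\mathbb R^2$, $T=\frac32$, $Av=v$, $Bv=\frac32v$ and $j(g,w)=|g_1|\,|w_2|$, where the subscripts denote coordinates. Then $L_j=C_j=1$ and $M_B=\frac32$. Put
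$$f(t)=\big(t+\tfrac32,\ \tfrac32(1-t)-\tfrac12(1-t)^2\big),\qquad u(t)=\big(t,\ -\tfrac12(1-t)_+^2\big).$$
For $t<1$ we have $\dot u=(1,1-t)$ and $f-\ddot u-Au-B\dot u=(0,1)$. For $t>1$ we have $\dot u=(1,0)$ and $f-\ddot u-Au-B\dot u=(0,f_2)$ with $|f_2|\le\frac78$. In both cases this vector lies in $\partial j(\dot u,\dot u)$. So $u$ is the solution for $u_0=(0,-\frac12)$ and $v_0=(1,1)$, and $\ddot u$ jumps at $t=1$.

(b) \emph{The acceleration can be unbounded, even in $H$.} Let $H=L^2(0,1)$ and $V=H_0^1(0,1)$ with $\|v\|=|v'|$. Let $A=B=-d^2/dx^2$ and $j=0$, with $L_j=\frac12$ and $M_B=C_j=1$. Take $u_0=v_0=0$ and a constant load $f\in V^*\setminus H$. By Theorem \ref{thm:main}(b), $\ddot u(t)=f-Au(t)-B\dot u(t)\to f$ in $V^*$ as $t\to0$. Closed balls of $H$ are closed in $V^*$, so $\ddot u\notin L^\infty(I;H)$.
\end{remark}

\begin{remark}
(a) In \cite{CHX}, strong convergence of $\dot v_\tau$ is inferred from weak convergence in $L^2(I;H)$. The embedding $L^2(I;H)\subset L^2(I;V^*)$ is not compact, so a further argument is required. Step 4 supplies it.

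(b) Suppose that $v_0\in V$ and $f(0)-z^0-Au_0\in M(v_0)$ for some $z^0\in H$. This is a compatibility condition of the usual kind; compare \cite[Theorem 2.2]{Kash}. Then \eqref{consec} also holds for $k=1$, with $f^0=f(0)$. Summing it without the weight gives $\ddot u\in L^\infty(I;H)\cap L^2(I;V)$.
\end{remark}

\section{The solution of the contact problem}

We make the following assumptions on the data of Problem \ref{pb:contact}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\mathbb A:\Omega\times\mathbb S^d\to\mathbb S^d$ is measurable in $x$, and $\mathbb A(\cdot,0)\in Q$. Uniformly in $x$, the map $\mathbb A(x,\cdot)$ is Lipschitz and is strongly monotone with constant $\mathbb M_{\mathbb A}$.
\item[(ii)] $\mathbb G:\mathbb S^d\to\mathbb S^d$ is linear, symmetric and positive definite.
\item[(iii)] $\beta,\mu\in L^\infty(\Gamma_3)$ are nonnegative, and $\rho\in L^\infty(\Omega)$ satisfies $\rho\ge\rho^*>0$.
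\item[(iv)] $f_0\in H^1(I;L^2(\Omega;\mathbb R^d))$, $g\in H^1(I;L^2(\Gamma_2;\mathbb R^d))$, $u_0\in V$ and $v_0\in H$.
\end{itemize}
Let $c_\gamma$ be the norm of the trace operator $V\to L^2(\Gamma_3;\mathbb R^d)$.

\begin{theorem}
Assume (i)--(iv) and
$$\kappa:=c_\gamma^2\|\beta\|_{L^\infty(\Gamma_3)}\big(\|\mu\|_{L^\infty(\Gamma_3)}+1\big)<\mathbb M_{\mathbb A}.$$
Then Problem \ref{pb:contact} has a unique solution, and all the conclusions of Theorem \ref{thm:main} hold for it.
\end{theorem}

\begin{proof}
By Korn's inequality and (iii), the spaces \eqref{spaces} form a Gelfand triple. Define
$$\langle Av,w\rangle=(\mathbb G\varepsilon(v),\varepsilon(w))_Q,\qquad\langle Bv,w\rangle=(\mathbb A\varepsilon(v),\varepsilon(w))_Q.$$
Then \textbf H(1)--\textbf H(5) hold with $M_B=\mathbb M_{\mathbb A}$, and (iv) gives \textbf H(8). At almost every point of $\Gamma_3$, the function $w\mapsto\mu|w_{\rm tan}-v^*|+w_\nu$ is convex and $(\mu+1)$-Lipschitz on $\mathbb R^d$. The function $v\mapsto\beta|v_\nu|$ is nonnegative and $\beta$-Lipschitz, and it vanishes at $0$. By the Cauchy--Schwarz and trace inequalities, the functional $j$ in \eqref{contactdata} satisfies \textbf H(6), \textbf H(7) and \textbf H(9) with any $L_j=C_j\in(\kappa,\mathbb M_{\mathbb A})$. Hence Theorem \ref{thm:main} applies.
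\end{proof}

\end{document}
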